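# Threshold transmission policies for wireless control of nonlinear systems: a short stability proof and a corrected rate condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Varma, Postoyan, Quevedo and Morărescu (arXiv:2111.09474) on nonlinear systems controlled over an i.i.d. wireless channel with a threshold policy. In their setting, the first packet is received, and a Lyapunov function is multiplied by at most $a_S<1$ at each reception and by at most $a_U$ at any other step. The theorem derives two conclusions from one condition: stochastic stability, and a decay rate for the expected Lyapunov function. The second conclusion is false, so the theorem cannot be proved as stated. We prove the first at full strength, using a one-step inequality for a clock-weighted Lyapunov function. The same inequality gives the claimed rate for the geometric mean under the original condition, and for the expectation under a corrected one. For $a_S>0$, the corrected condition is necessary and sufficient for the rate to hold for all systems with the given constants $a_S,a_U$.

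## I. Introduction

The purpose of this note is to give an elementary stability analysis of threshold transmission policies for wireless networked control systems (WNCS). Such a policy saves energy by remaining silent for $n$ steps after each reception, and by transmitting afterwards only when the channel is good enough. Varma, Postoyan, Quevedo and Morărescu studied time thresholds in [2] and added channel thresholds in [1]. Their main result, [1, Theorem 1], asserts that an explicit inequality $\beta(n,\eta)\le\mu$ implies both stochastic stability and the bound $\mathbb E[V(\chi(t))]\le\mu^tV(\chi(0))$. Here $V$ is a Lyapunov function and $\eta$ is the reception probability once the waiting time is over.

The argument in [1] computes the stationary law of a clock, invokes a convergence theorem for Markov chains, and decomposes the trajectory to bound $\mathbb E[\log V]$. It then exponentiates to bound $\mathbb E[V]$. This last step is invalid, since Jensen's inequality reads $\exp\mathbb E[\log V]\le\mathbb E[V]$. As stability is deduced from the resulting bound, both conclusions are affected. We know of no other proof and of no earlier correction. Our comments concern the arXiv text of [1]; we have not examined the journal version.

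The tools we use have well-known precedents. Without a waiting time, a one-step estimate of $\mathbb E[V]$ is given by Quevedo, Gupta, Ma and Yüksel [3, Theorem 1], and our proof of the bound in expectation reduces to their argument when $n=0$. Lyapunov functions depending on a timer are standard for hybrid systems [4] and for systems driven by renewal processes [5]. Exact second-moment conditions for linear systems of the latter type appear in [6]. The passage from a logarithmic condition to moments of small order comes from the theory of jump linear systems, see Fang, Loparo and Feng [7]. What we add is an explicit weight for the policies of [1], which makes the law of the clock unnecessary.

Under the assumptions of [1], recalled in Section II, we obtain three results.

- The condition $\beta(n,\eta)\le\mu$ does imply stochastic stability. It also gives the rate $\mu$ for the geometric mean $\exp\mathbb E[\log V]$.
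- The bound on $\mathbb E[V]$ holds if $\eta a_S(a_U/\mu)^n+(1-\eta)a_U\le\mu$. When $a_S>0$, no weaker condition on these parameters guarantees it.
- There is a scalar linear system which meets every hypothesis of [1, Theorem 1] and for which $\mathbb E[V(\chi(t))]\to\infty$.

Section II describes the model. Section III contains the stability proof, which uses no result of [1]. Section IV proves necessity and gives the counterexample, and Section V concludes.

**Notation.** The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at $0$. We set $\log0=-\infty$ and $\exp(-\infty)=0$.

## II. Problem statement

We recall the setting of [1] and then the claim under study.

### A. Plant and controller model

The state $\chi=(x_p,x_c,\hat y)$ collects the plant state, the controller state (absent for a static controller), and the held output $\hat y$ that the controller uses when no measurement arrives. With $\mathcal T\subseteq\mathbb Z_{\ge0}$ the set of reception times, the closed loop is

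$$
\chi(t+1)=\begin{cases}f_S(\chi(t)),&t\in\mathcal T,\\ f_U(\chi(t)),&t\notin\mathcal T.\end{cases}\tag{1}
$$

**Standing Assumption 1 (SA1).** There are $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, constants $a_S\in[0,1)$ and $a_U>a_S$, and a function $V$ such that, for all $\chi$,

$$
\underline\alpha(|\chi|)\le V(\chi)\le\overline\alpha(|\chi|),\tag{2}
$$

$$
V(f_S(\chi))\le a_SV(\chi),\qquad V(f_U(\chi))\le a_UV(\chi).\tag{3}
$$

For a given $\chi(0)$, each $\chi(t)$ takes finitely many values, so all expectations below are well defined.

### B. Communication setup

At time $t$, the transmitter can observe the channel measurement $h(t)$, and it selects a power $P(t)\in[0,P_{\max}]$. Receptions are acknowledged without error.

**Standing Assumption 2 (SA2).** The variable $h(t)$ is independent of the past and has a fixed law $\rho$ on a finite set $\mathcal H\subset\mathbb R_{\ge0}$. Given the past and $h(t)$, a packet is received at time $t\ge1$ with probability $\psi(P(t)h(t))$, where $\psi:\mathbb R_{\ge0}\to[0,1]$ and $\psi(0)=0$.

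In [1], $\psi$ is moreover differentiable, strictly increasing, first convex and then concave, with limit $1$. Our proofs do not need these properties, and our counterexample has all of them.

### C. Threshold policies

The clock $\tau$ obeys $\tau(t+1)=1$ if $t\in\mathcal T$, and $\tau(t+1)=\tau(t)+1$ otherwise. As in [1], we take $0\in\mathcal T$, so that $\chi(1)=f_S(\chi(0))$ and $\tau(1)=1$. Given thresholds $n\in\mathbb Z_{\ge0}$ and $\bar h$, the power at time $t\ge1$ is

$$
P(t)=\begin{cases}\mathcal P(h(t)),&\tau(t)>n\text{ and }h(t)\ge\bar h,\\0,&\text{otherwise.}\end{cases}\tag{4}
$$

Thus no packet is received when $\tau(t)\le n$. When $\tau(t)>n$, averaging over $h(t)$ shows that the probability of reception, given the past, is

$$
\eta:=\sum_{h\in\mathcal H,\ h\ge\bar h}\psi\big(h\mathcal P(h)\big)\rho(h).\tag{5}
$$

### D. Objectives

**Definition 1** ([1, Definition 1]). The WNCS is *stochastically stable* if there is $\alpha\in\mathcal K_\infty$ such that every solution satisfies $\sum_{t=0}^\infty\mathbb E[\alpha(|\chi(t)|)]<\infty$.

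Given $\mu\in(a_S,\min\{1,a_U\})$, the performance requirement is that every solution satisfies

$$
\mathbb E[V(\chi(t))]\le\mu^tV(\chi(0))\qquad\text{for all }t\ge0.\tag{6}
$$

If $a_S=0$, then $V(\chi(t))=0$ for all $t\ge1$, and both properties hold trivially. We therefore assume $a_S>0$ from now on, and define

$$
\beta(n,\eta):=\exp\left(\frac{\eta\log(a_Sa_U^n)+(1-\eta)\log a_U}{1+n\eta}\right).\tag{7}
$$

The claim of [1, Theorem 1] is that, for the two power laws of Section III-B, the inequality $\beta(n,\eta)\le\mu$ implies stochastic stability and (6).

## III. Stochastic stability and control performance

Every reception is followed by $n$ silent steps. The idea is to account for the growth during these steps in advance, at the moment of reception, so that a one-step estimate suffices.

### A. Stability conditions for a given $\eta$

For a target rate $\lambda\in(0,a_U)$, let $\theta:=a_U/\lambda>1$ and define

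$$
b(\lambda):=a_S\theta^n,\qquad W(t):=\theta^{\max\{n+1-\tau(t),\,0\}}\,V(\chi(t))\quad(t\ge1).
$$

The exponent is the remaining waiting time. It lies between $0$ and $n$, so $V(\chi(t))\le W(t)\le\theta^nV(\chi(t))$.

**Lemma 1.** We have $W(1)\le b(\lambda)V(\chi(0))$ and, for $t\ge1$,

$$
W(t+1)\le M(t)W(t),\qquad M(t):=\begin{cases}\lambda,&\tau(t)\le n,\\ b(\lambda),&\tau(t)>n,\ t\in\mathcal T,\\ a_U,&\tau(t)>n,\ t\notin\mathcal T.\end{cases}\tag{8}
$$

*Proof.* We apply (3). In the first case, $V$ is multiplied by at most $a_U=\lambda\theta$ and the exponent drops by one. In the second, $V$ is multiplied by at most $a_S$ and the exponent goes from $0$ to $n$. In the third, $V$ is multiplied by at most $a_U$ and the exponent stays at $0$. Finally, $W(1)=\theta^nV(f_S(\chi(0)))\le b(\lambda)V(\chi(0))$. ∎

**Proposition 1.** Let $\lambda\in(0,a_U)$ and $s>0$ satisfy

$$
\eta\,b(\lambda)^s+(1-\eta)a_U^s\le\lambda^s.\tag{9}
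$$

Then $\mathbb E[V(\chi(t))^s]\le\lambda^{st}V(\chi(0))^s$ for every solution and all $t\ge0$.

*Proof.* The history before time $t$ determines $\tau(t)$ and $W(t)$. Given this history, the mean of $M(t)^s$ is $\lambda^s$ if $\tau(t)\le n$, and is the left side of (9) otherwise. Hence $\mathbb E[W(t+1)^s]\le\lambda^s\,\mathbb E[W(t)^s]$ for $t\ge1$. Since $a_U>\lambda$, (9) forces $b(\lambda)\le\lambda$, so $W(1)\le\lambda V(\chi(0))$. The claim follows by induction and $V(\chi(t))\le W(t)$. ∎

### B. Evaluation of $\eta$ for the two power laws

The *constant power* law is $\mathcal P(h)=p$ with $p\in[0,P_{\max}]$. The *channel inversion* law is $\mathcal P(h)=\min\{P_{\max},\kappa/h\}$ with $\kappa>0$ and $\mathcal P(0)=P_{\max}$. Substitution in (5) gives, respectively,

$$
\eta_C(\bar h,p)=\sum_{h\ge\bar h}\psi(ph)\rho(h),\qquad
\eta_I(\bar h,\kappa)=\sum_{h\ge\bar h}\psi\big(\min\{hP_{\max},\kappa\}\big)\rho(h).
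$$

These are the quantities of [1, Theorem 1], where the second sum is written split at $h=\kappa/P_{\max}$.

### C. Main result

**Theorem 1.** Consider the WNCS (1), (4) under SA1 and SA2, with $0\in\mathcal T$ and $a_S>0$. Let $\mu\in(a_S,\min\{1,a_U\})$ and $n\in\mathbb Z_{\ge0}$. Let $\eta$ be given by (5); in particular, it may be $\eta_C(\bar h,p)$ or $\eta_I(\bar h,\kappa)$.

(i) If $\beta(n,\eta)\le\mu$, the WNCS is stochastically stable.

(ii) If $\beta(n,\eta)\le\mu$, every solution satisfies $\exp\mathbb E[\log V(\chi(t))]\le\mu^tV(\chi(0))$ for all $t\ge0$.

(iii) Property (6) holds if

$$
\eta\,a_S\left(\frac{a_U}{\mu}\right)^n+(1-\eta)a_U\le\mu.\tag{10}
$$

*Proof.* For any $\lambda\in(0,a_U)$, definition (7) can be rearranged as

$$
\eta\log\frac{b(\lambda)}\lambda+(1-\eta)\log\frac{a_U}\lambda=(1+n\eta)\log\frac{\beta(n,\eta)}\lambda.\tag{11}
$$

(i) Fix $\lambda\in(\mu,\min\{1,a_U\})$. The function

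$$
s\mapsto\eta\,\big(b(\lambda)/\lambda\big)^s+(1-\eta)\,(a_U/\lambda)^s
$$

equals $1$ at $s=0$. Its derivative there is (11), which is negative. So (9) holds for some $s>0$, which does not depend on the solution. With $\alpha(r):=\underline\alpha(r)^s$, a function of class $\mathcal K_\infty$, (2) and Proposition 1 give

$$
\sum_{t=0}^\infty\mathbb E[\alpha(|\chi(t)|)]\le\frac{V(\chi(0))^s}{1-\lambda^s}<\infty.
$$

(ii) Take $\lambda=\mu$, so that (11) is nonpositive. Conditioning on $\tau(t)$ then gives $\mathbb E[\log M(t)]\le\log\mu$. Since $a_U>\mu$, the sign of (11) also forces $b(\mu)\le\mu$. By Lemma 1, for $t\ge1$,

$$
V(\chi(t))\le\mu\,M(1)\cdots M(t-1)\,V(\chi(0)).
$$

Taking logarithms and then expectations proves the claim.

(iii) This is Proposition 1 with $\lambda=\mu$ and $s=1$. ∎

**Remark 1.** Item (i) does not depend on the convention $0\in\mathcal T$. If (4) is instead applied from $t=0$ with any $\tau(0)\ge1$, then (8) holds from $t=0$ and $W(0)\le\theta^nV(\chi(0))$. The bound in Proposition 1 only gains a factor $\theta^{ns}$.

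### D. Feasibility sets

Both (10) and $\beta(n,\eta)\le\mu$ force $b(\mu)\le\mu$, that is, $a_Sa_U^n\le\mu^{n+1}$. For such $n$, solving for $\eta$ in (10) and (11) shows that they are equivalent to $\eta\ge\eta^*$ and to $\eta\ge\eta^\circ$, respectively, where

$$
\eta^*:=\frac{a_U-\mu}{a_U-b(\mu)},\qquad\eta^\circ:=\frac{\log(a_U/\mu)}{\log(a_U/b(\mu))}.
$$

To guarantee (6) in the design problems of [1], it therefore suffices to replace the threshold $\eta^\circ$ by $\eta^*$.

The two thresholds can be compared explicitly. Let $v:=\log(a_U/\mu)$ and $w:=\log(a_U/b(\mu))$, so that $0<v\le w$. Since $(1-e^{-z})/z$ decreases and $\sinh(z/2)/z$ increases for $z>0$,

$$
1\le\frac{\eta^*}{\eta^\circ}=\frac{(1-e^{-v})/v}{(1-e^{-w})/w}
=e^{(w-v)/2}\,\frac{\sinh(v/2)/v}{\sinh(w/2)/w}\le\sqrt{\frac{\mu}{b(\mu)}}\le\sqrt{\frac\mu{a_S}}.\tag{12}
$$

## IV. Examples and necessity of the rate condition

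### A. A scalar plant and its controller

Given $a_S\in(0,1)$ and $a_U>a_S$, consider the plant and static controller

$$
x_p(t+1)=a_Ux_p(t)+u(t),\qquad y=x_p,\qquad u=(a_S-a_U)y.\tag{13}
$$

We use the zeroing strategy of [1]: the controller replaces a missing $y$ by $\hat y$, and $\hat y(t+1)=0$. Then $\chi=(x_p,\hat y)$ and

$$
f_S(\chi)=(a_Sx_p,\,0),\qquad f_U(\chi)=\big(a_Ux_p+(a_S-a_U)\hat y,\,0\big).
$$

SA1 holds with $V(\chi)=|x_p|+|\hat y|$, $\underline\alpha(r)=r$ and $\overline\alpha(r)=\sqrt2\,r$. From $\chi(0)=(1,0)$ we have $\hat y\equiv0$, so the inequalities (3) are equalities along the solution. The same is then true of the inequalities in Lemma 1.

**Proposition 2.** Let $a_S>0$ and $\mu\in(a_S,\min\{1,a_U\})$. If (10) fails, then system (13) under policy (4), started at $\chi(0)=(1,0)$, satisfies $\mu^{-t}\,\mathbb E[V(\chi(t))]\to\infty$.

*Proof.* By continuity, $\eta\,b(\lambda)+(1-\eta)a_U\ge\lambda$ for some $\lambda\in(\mu,a_U)$. For this $\lambda$, equality in Lemma 1 gives $W(1)=a_S\theta^n$ and $\mathbb E[W(t+1)]\ge\lambda\,\mathbb E[W(t)]$. Hence, for $t\ge1$,

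$$
\mathbb E[V(\chi(t))]\ge\theta^{-n}\,\mathbb E[W(t)]\ge a_S\lambda^{t-1},
$$

and the claim follows from $\lambda>\mu$. ∎

Thus (10) is exactly the condition under which (6) holds for all systems satisfying SA1 with the given constants. It could not be weakened even if a constant factor were allowed in (6). An individual system may still satisfy (6) without (10).

### B. A counterexample to the rate claimed in [1]

In (13), take $a_S=1/8$ and $a_U=2$. Let $n=0$, $\mathcal H=\{1\}$, $\bar h=p=\kappa=P_{\max}=1$, and $\psi(\gamma)=\gamma^2/(1+\gamma^2)$. All the assumptions of [1] hold, and

$$
\eta_C=\eta_I=\tfrac12,\qquad\beta\big(0,\tfrac12\big)=\sqrt{a_Sa_U}=\tfrac12.
$$

So [1, Theorem 1] asserts (6) for both power laws and every $\mu\in[1/2,1)$. However, at each $t\ge1$ the state is multiplied by $1/8$ or by $2$, independently and with equal probabilities. From $\chi(0)=(1,0)$ we get

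$$
\mathbb E[V(\chi(t))]=\frac18\left(\frac{17}{16}\right)^{t-1}\longrightarrow\infty.
$$

With the initialization of Remark 1, the expectation is $(17/16)^t$ and also diverges. The system is nevertheless stochastically stable by Theorem 1(i), because Definition 1 leaves the choice of $\alpha$ free.

The failure is not specific to these numbers. Take any $n$, any $a_S\in(0,1)$, $a_U>a_S$ and $\eta\in(0,1)$ with $\beta(n,\eta)<1$, and set $\mu=\beta(n,\eta)$. This rate is admissible, since $\beta(n,\eta)$ is a geometric mean of $a_S$ and $a_U$ with positive weights. By (11), $b(\mu)^\eta a_U^{1-\eta}=\mu<a_U$, so $b(\mu)\ne a_U$. The strict inequality between arithmetic and geometric means shows that (10) fails, and Proposition 2 applies.

### C. The robot arm of [1]

For the single link robot arm in [1, Section VI], the reported constants are $a_S=0.98$ and $a_U=1.0009$. With $\mu=0.999$, (12) gives $\eta^*/\eta^\circ\le\sqrt{0.999/0.98}<1.01$ for every feasible $n$. In this example, securing (6) raises the required reception probability by less than one percent.

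## V. Conclusions

Weighting the Lyapunov function according to the remaining waiting time reduces the analysis of the threshold policies of [1] to the one-step inequality (8). It proves the stability assertion of [1, Theorem 1] under the original hypotheses. The accompanying bound in expectation is false under those hypotheses. It becomes true if the expectation is replaced by the geometric mean, or if the condition is replaced by (10), which is the weakest possible over the class of systems with given constants $a_S>0$ and $a_U$. We have not re-examined the power minimization results of [1].
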